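# The Closure of Obstacle Problems with Symmetric Linear Principal Part

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines which problems are limits of the variational inequalities

$$u_n\in K_n:\quad \langle Tu_n-f,\,v-u_n\rangle\ge 0\qquad\text{for all } v\in K_n, \tag{$1_n$}$$

when $K_n=\{v\in H^1_0(\Omega):\psi_n\le v\le\chi_n\}$ and the obstacles $\psi_n,\chi_n$ are arbitrary. Here $\Omega$ is any bounded open subset of $\mathbb R^d$, $d\ge2$. The map $T$ is strongly monotone. Up to a completely continuous perturbation, it is a symmetric linear uniformly elliptic operator of second order in divergence form, with bounded measurable coefficients. Convergence of problems means weak convergence of the solutions in $H^1_0(\Omega)$ for every $f$.

Mosco [18] proved that $u_n$ converges strongly to the solution of a problem of the same kind if the sets $K_n$ converge in the sense he introduced. He applied this to strongly convergent obstacles and to holes of vanishing capacity. Without such a hypothesis the limit problem has the more general form

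$$u\in H^1_0(\Omega):\quad \langle Tu-f,\,v-u\rangle\ge\Phi(u)-\Phi(v)\qquad\text{for all } v\in H^1_0(\Omega). \tag{2}$$

The representation theorems recalled in Section 0 say that $\Phi$ is a convex integral functional. We ask which of these functionals actually occur.

We prove that the limit problems are exactly the problems (2) with

$$\Phi(v)=\frac12\int_{\Omega\times\mathbb R}(s-v(x))_+^2\,d\mu^-(x,s)+\frac12\int_{\Omega\times\mathbb R}(v(x)-s)_+^2\,d\mu^+(x,s), \tag{3}$$

where $\Phi\not\equiv+\infty$, and $\mu^\pm$ are countable sums of finite positive measures whose projections on $\Omega$ vanish on sets of zero capacity. The limits of problems with a lower obstacle only are exactly those with $\mu^+=0$. Thus, however finely the two obstacles are interlaced, they act in the limit as a distribution of independent one-sided linear springs, some of which may be infinitely stiff.

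This class is much smaller than that of convex integral functionals. For $T=-\Delta$, the equations $-\Delta u+e^u=f$ and $-\Delta u+u^3=f$ are limits of obstacle problems, while the friction problem $-\Delta u+\operatorname{sign}u\ni f$ is not. For $k\ge0$, the equation $-\Delta u+u+k\tanh u=f$ is such a limit if and only if $k\le1$.

Section 1 contains the definitions. Section 2 states the result for solutions (Theorem A) and for energies (Theorem B), together with the estimate on which both depend (Theorem C). That estimate concerns the distance from a single obstacle set along a straight line. Its constant is independent of the obstacles, the operator and the dimension. Section 3 treats the semilinear examples, and Sections 4–6 contain the proofs.

The method uses the maximum principle and the Hilbert structure of the energy. We make no claim for nonlinear principal parts, for systems, or for operators of higher order.

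## 0. Preliminary Remarks

### 1. *Notation*

Let $M(x)$ be a bounded, measurable, symmetric and uniformly positive definite matrix on $\Omega$. We put $X=H^1_0(\Omega)$, $A=-\operatorname{div}(M\nabla):X\to X^*$, and

$$\|v\|^2=\int_\Omega M\nabla v\cdot\nabla v\,dx,\qquad \|v\|_\lambda^2=\|v\|^2+\lambda\int_\Omega v^2\,dx\quad(\lambda\ge0).$$

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We write $t_\pm=\max(\pm t,0)$, and $\operatorname{med}(a,b,c)$ for the middle one of three numbers. The function $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere.

### 2. *Capacity*

"Quasi-everywhere" (q.e.) means outside a set of zero capacity. A measure on $\Omega$ is *diffuse* if it vanishes on such sets. Functions of $X$ are identified with finite quasi-continuous Borel representatives and are given the value $0$ on $\partial\Omega$. We use the following standard facts (see [15, Chap. 2]).

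- An inequality between functions of $X$ holds q.e. if it holds a.e. A strongly convergent sequence in $X$ has a subsequence converging q.e.
- The lattice operations preserve strong and weak convergence of sequences.
- For open $\Omega'\subset\Omega$, the space $H^1_0(\Omega')$ consists of the $v\in X$ that vanish q.e. outside $\Omega'$.
- A positive element of $X^*$ is a diffuse Radon measure, and acts on $X$ by integration.
- A finite positive measure is diffuse outside some set of zero capacity. A finite diffuse measure is carried by countably many compact sets, on each of which its restriction belongs to $X^*$.

### 3. *The Inequalities*

An *obstacle set* is a nonempty set

$$K=\{v\in X:\ \psi\le v\le\chi\ \text{ q.e. in }\Omega\},$$

where $\psi,\chi:\Omega\to[-\infty,+\infty]$ are arbitrary. It is *one-sided* if $\chi\equiv+\infty$. Obstacle sets are closed and convex, and their translates are obstacle sets. They include thin obstacles and Dirichlet conditions on holes.

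Our hypothesis on the operator is the following.

**I.** *$T=A+B$, where $B:X\to X^*$ takes weakly convergent sequences to strongly convergent ones. Moreover, $\langle Tu-Tv,u-v\rangle\ge\kappa\|u-v\|^2$ for some $\kappa>0$ and all $u,v\in X$.*

The map $B$ may be nonlinear. It may also be $-\operatorname{div}(N\nabla)$ with $N$ skew-symmetric and continuous on $\overline\Omega$. Indeed, this operator has order one when $N$ is smooth, so it is compact in general by uniform approximation.

For a proper lower semicontinuous convex $\Phi$ and $f\in X^*$, inequality (2) has a unique solution (see [18, Section 0]). We denote it by $S(\Phi,f)$, and put $S(K,f)=S(\delta_K,f)$.

### 4. *References for the Limit Problem*

Criteria for the convergence of one-sided sets in the sense of [18] were given by Dal Maso [7] and, for higher order, by Vitali [19]. Examples in which a new term appears are due to Carbone and Colombini [3] and to Cioranescu and Murat [4].

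For one obstacle, the representation of the limit by $\int j(x,v)\,d\mu$, with $j$ convex and nonincreasing in $v$, is due to De Giorgi, Dal Maso and Longo [14], [11] and to Attouch and Picard [1]. Two obstacles were studied in [6], monotone operators in [9], and vector-valued functionals in [10]. We know of no earlier determination of the integrands that occur.

For homogeneous Dirichlet conditions on holes, the question was settled by Dal Maso and Mosco [13], who showed that every diffuse measure occurs. We need the following special case of the version for $A$ proved by Dal Maso and Malusa [12].

**(D)** *Let $d\ge2$ and let $w\ge0$ be bounded and measurable. There are open sets $\Omega_n\subset\Omega$ such that, for every $f\in X^*$, the solutions $u_n\in H^1_0(\Omega_n)$ of $Au_n=f$ in $\Omega_n$ converge weakly in $X$ to the solution $u\in X$ of $Au+wu=f$.*

We do not use the representation theorems, but we borrow from [10] the use of convex combinations with variable coefficients. With one obstacle, the solution is well known to be a pointwise convex function of $f$ (see [17]), which already suggests a restriction on the limit. With two obstacles this convexity is lost, and Theorem C takes its place.

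## 1. Convergence of Energies and Relaxed Obstacles

### 1. *Definition of $\gamma$-Convergence*

Let $\mathcal F$ be the set of lower semicontinuous convex functions $\Phi:X\to[0,+\infty]$.

**Definition 1.1.** A sequence $(\Phi_n)$ in $\mathcal F$ *$\gamma$-converges* to $\Phi$ if, for every $v\in X$:

(i) $\liminf\,[\frac12\|v_n-v\|^2+\Phi_n(v_n)]\ge\Phi(v)$ whenever $v_n\rightharpoonup v$;

(ii) $\limsup\,[\frac12\|v_n-v\|^2+\Phi_n(v_n)]\le\Phi(v)$ for some sequence $v_n\rightharpoonup v$, called a *recovery sequence*.

Sets $K_n$ $\gamma$-converge to $\Phi$ if the functions $\delta_{K_n}$ do.

Since $\|v_n-v\|^2=\|v_n\|^2-\|v\|^2+o(1)$, this is $\Gamma$-convergence in $L^2(\Omega)$ of the equicoercive functionals $\frac12\|\cdot\|^2+\Phi_n$, extended by $+\infty$. Conditions (i) and (ii) show that a limit is again convex. The general theory [8, Chaps. 5, 7, 10] gives the following facts.

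(a) $\gamma$-convergence is induced by a metric for which $\mathcal F$ is compact.

(b) An increasing sequence $\gamma$-converges to its supremum.

(c) Suppose that the limit $\Phi$ is proper, that $f_n\to f$ in $X^*$, and that $\lambda\ge0$. Then the minima of $\frac12\|v\|_\lambda^2+\Phi_n(v)-\langle f_n,v\rangle$ converge to the corresponding minimum for $\Phi$ and $f$, and the minimizers converge weakly.

**Lemma 1.1.** *Under hypothesis* I, *if $\Phi_n$ $\gamma$-converges to a proper $\Phi$, then $S(\Phi_n,f)\rightharpoonup S(\Phi,f)$ for every $f$.*

*Proof.* Let $u_n=S(\Phi_n,f)$, and let $(v_n)$ be a recovery sequence for a point where $\Phi$ is finite. Testing (2) with $v_n$ gives

$$\kappa\|u_n-v_n\|^2\le\langle f-Tv_n,u_n-v_n\rangle+\Phi_n(v_n),$$

so $(u_n)$ is bounded. If $u_n\rightharpoonup u$ along a subsequence, then $f-Bu_n\to f-Bu$. Now $u_n$ minimizes $\frac12\|v\|^2+\Phi_n(v)-\langle f-Bu_n,v\rangle$, and (c) gives $u=S(\Phi,f)$. ∎

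**Remark 1.1.** If $K_n$ converges to $K$ in the sense of [18], it $\gamma$-converges to $\delta_K$. We need two instances.

First, let $(v_i)$ be dense in an obstacle set $K$. The sets

$$K^i=\{v\in X:\ \min(v_1,\dots,v_i)\le v\le\max(v_1,\dots,v_i)\} \tag{1.1}$$

increase and have dense union in $K$, so they converge to $K$.

Second, if $\psi_k\le\chi_k$ converge strongly in $X$ to $\psi,\chi$, the corresponding obstacle sets converge. To see this, approximate $v$ by $\operatorname{med}(\psi_k,v,\chi_k)$.

By (a), every obstacle set is therefore a $\gamma$-limit of sets with obstacles in $C_0^\infty(\Omega)$. For one-sided sets the same holds with the upper obstacles omitted.

### 2. *Relaxed Obstacles*

**Definition 1.2.** A *relaxed obstacle* is a functional $\Psi\not\equiv+\infty$ on $X$ given by the right side of (3). Here $\mu^\pm$ are countable sums of finite positive Borel measures on $\Omega\times\mathbb R$, and vanish on $N\times\mathbb R$ whenever $N$ has zero capacity. It is *one-sided* if $\mu^+=0$.

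By Fatou's lemma, $\Psi\in\mathcal F$. The class is invariant under translation by any $u_0\in X$: transport the measures by $(x,s)\mapsto(x,s\pm u_0(x))$.

For example, $\mu^\pm=\mu\otimes\delta_0$, with $\delta_0$ the unit mass at $s=0$, gives the functional $\frac12\int v^2d\mu$ of [13]. An infinite multiple of a measure on the graph of a function gives a rigid constraint.

### 3. *A Cone of Convex Functions*

**Definition 1.3.** Let $J=(\alpha,\beta)$ be an open interval, possibly unbounded. We denote by $\mathcal C(J)$ the convex cone of finite functions on $J$ of the form

$$g(t)=c+\frac12\int(s-t)_+^2\,dm^-(s)+\frac12\int(t-s)_+^2\,dm^+(s), \tag{1.2}$$

with $c\ge0$ and $m^\pm$ positive measures on $\mathbb R$.

Put $\Delta_\tau\phi(t)=\phi(t+\tau)-\phi(t)$. Part (a) below is a case of Williamson's description of multiply monotone functions [20].

**Lemma 1.2.** (a) *We have $g\in\mathcal C(J)$ if and only if $g=\phi^-+\phi^+$ on $J$, where $\phi^-$ is finite on $(\alpha,+\infty)$, $\phi^+$ is finite on $(-\infty,\beta)$, and*

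$$(-1)^k\Delta_\tau^k\phi^-\ge0,\qquad \Delta_\tau^k\phi^+\ge0\qquad(k=0,1,2,3;\ \tau>0). \tag{1.3}$$

(b) *Let the intervals $J_k$ increase to $J$, not necessarily strictly. If $g_k\in\mathcal C(J_k)$ has a finite limit at each rational point of $J$, then $g_k$ converges on $J$ to a member of $\mathcal C(J)$.*

*Proof.* (a) The terms of (1.2) satisfy (1.3). Conversely, $\phi^-$ is monotone and midpoint convex, hence convex, and $m^-=-(\phi^-)'''$ is a positive measure. Since $\phi^-$ is bounded at $+\infty$, its first two derivatives, which are monotone, tend to $0$ there. Three integrations give

$$\phi^-(t)=\phi^-(+\infty)+\frac12\int(s-t)_+^2\,dm^-(s).$$

The argument for $\phi^+$ is symmetric.

(b) We have $0\le\phi_k^\pm\le g_k$ on $J_k$. By monotonicity, the convex functions $\phi_k^\pm$ are eventually bounded on each compact subset of the relevant half-line. Every subsequence therefore has a further subsequence along which they converge locally uniformly. The limits satisfy (1.3), and their sum is determined by its values at rational points. ∎

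## 2. The Limit Problems

### 1. *Convergence of Solutions*

**Theorem A.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, $d\ge2$, and let $T$ satisfy* I.

(a) *Let $(K_n)$ be obstacle sets with $\sup_n\operatorname{dist}(0,K_n)<\infty$. There are a subsequence and a relaxed obstacle $\Psi$ such that, along this subsequence,*

$$S(K_n,f)\rightharpoonup S(\Psi,f)\qquad\text{for every } f\in X^*. \tag{2.1}$$

*If the $K_n$ are one-sided, so is $\Psi$.*

(b) *For every relaxed obstacle $\Psi$ there are obstacle sets $K_n$, with obstacles in $C_0^\infty(\Omega)$, for which* (2.1) *holds. If $\Psi$ is one-sided, one can take $K_n=\{v\ge\psi_n\}$ with $\psi_n\in C_0^\infty(\Omega)$.*

**Remark 2.1.** The bound in (a) holds whenever the solutions converge weakly for one $f$. Thus Theorem A describes all the limit problems. In particular, the admissible functionals do not depend on $T$, and the sum of two of them is admissible whenever it is proper.

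### 2. *Convergence of Energies*

**Theorem B.** *Let $\Omega$ be as in Theorem A, and $M$ as in Section 0.*

(a) *Every proper $\gamma$-limit of obstacle sets has the form $\Psi+c$, with $\Psi$ a relaxed obstacle and $c\in\mathbb R$. If the sets are one-sided, then $\Psi$ is one-sided and $c\ge0$.*

(b) *If $\Psi$ is a relaxed obstacle and $c\ge0$, then $\Psi+c$ is a $\gamma$-limit of obstacle sets. These can be taken one-sided if $\Psi$ is one-sided.*

For two obstacles we do not determine which negative constants occur. They have no effect on the solutions.

### 3. *The Distance from an Obstacle Set*

**Theorem C.** *Let $K$ be an obstacle set, let $\lambda\ge0$, and let $e\in X$ be such that $(A+\lambda)e$ is a nonnegative function in $L^2(\Omega)$. Put*

$$g(t)=\frac12\min_{v\in K}\|v-te\|_\lambda^2 .$$

*Then $g+7g(0)\in\mathcal C(\mathbb R)$.*

The theorem gives both the form of $g$ and a bound for its two components in terms of $g(0)$. The bound prevents a linear term from appearing in the limit.

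## 3. Applications

### 1. *Semilinear Equations*

Let $j:\mathbb R\to\mathbb R$ be convex and let $\Phi_j(v)=\int_\Omega j(v)\,dx$. Then (2) is the variational form of $Tu+\partial j(u)\ni f$.

**Proposition 3.1.** *Under the hypotheses of Theorem A, the following are equivalent.*

(i) *There are obstacle sets $K_n$ with $S(K_n,f)\rightharpoonup S(\Phi_j,f)$ for every $f$.*

(ii) *$j$ is differentiable and $j'=b^+-b^-$, where $b^\pm$ are nonnegative convex functions on $\mathbb R$ with*

$$\int_{-\infty}^0b^+\,dt+\int_0^{+\infty}b^-\,dt<\infty .$$

*The sets can be taken one-sided if and only if one can take $b^+=0$.*

*Proof.* By Lemma 1.2(a), condition (ii) says that $j$ differs by a constant from a member of $\mathcal C(\mathbb R)$. If it holds, apply Theorem A(b) with $\mu^\pm=dx\otimes m^\pm$.

Suppose that (i) holds. Theorem A(a) gives a relaxed obstacle $\Psi$ with $S(\Psi,\cdot)=S(\Phi_j,\cdot)$. The relation $\xi\in\partial\Psi(u)$ is equivalent to $u=S(\Psi,Tu+\xi)$, and likewise for $\Phi_j$. The two functionals thus have the same subdifferential, so $\Psi=\Phi_j+c$.

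For $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$, the two integrals in $\Psi(t\zeta)$ are finite and satisfy (1.3) as functions of $t$. Letting $\zeta\uparrow1$ gives $|\Omega|j+c\in\mathcal C(\mathbb R)$ by Lemma 1.2(b).

In the one-sided case $j$ is also nonincreasing, so $b^+\le b^-$. Since $b^+$ is nondecreasing and $b^-$ tends to $0$ at $+\infty$, we get $b^+=0$. ∎

### 2. *Examples*

Condition (ii) holds for $j'(t)=e^t$, for $j'(t)=\sinh t$, and for $j'(t)=|t|^{q-1}t$ with $q\ge1$. The term $j'(t)=-e^{-t}$ is produced by lower obstacles alone.

On the other hand, (ii) makes $j'$ locally Lipschitz. This excludes $\operatorname{sign}t$, and $|t|^{q-1}t$ with $0<q<1$. It also makes the right derivative $j''$ the sum of a nondecreasing and a nonincreasing function, both nonnegative. Hence

$$j''(t)\le j''(r)+j''(s)\qquad\text{for } r<t<s. \tag{3.1}$$

For $j'(t)=t+k\tanh t$ with $k\ge0$, inequality (3.1) requires $1+k\le2$. If $k=1$, condition (ii) holds with

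$$b^-(t)=1-t\quad(t\le0),\qquad b^-(t)=1-\tanh t\quad(t\ge0),\qquad b^+(t)=b^-(-t).$$

The cases $0\le k\le1$ follow by convex combination with $j'(t)=t$.

## 4. Proof of Theorem C

We begin in finite dimension and follow the projection of $te$ as $t$ increases, as in parametric complementarity theory [5]. Each change of the contact set contributes a Green function. The main point is that a suitable family of these functions has pairwise nonpositive scalar products, which is enough for a Bessel inequality.

**Lemma 4.1.** *Regard $\mathbb R^m$ as the functions on $\{1,\dots,m\}$. Give it a scalar product $(\cdot,\cdot)$, with norm $|\cdot|$, such that $(1_x,1_y)\le0$ for $x\ne y$. Suppose that $(e,1_x)\ge0$ for all $x$, and let $K=\{\psi\le v\le\chi\}$ with $\psi\le\chi$ in $\mathbb R^m$. Then $g(t)=\frac12\operatorname{dist}(te,K)^2$ satisfies $g+7g(0)\in\mathcal C(\mathbb R)$.*

*Proof.* By approximation and Lemma 1.2(b), we may assume that $\psi<\chi$ and $(e,1_x)>0$ at every $x$.

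We have $(u_+,u_-)\le0$ for all $u$. Testing with $u_-$ gives the maximum principle: if $u$ is supported in $F$ and $(u,1_x)\ge0$ for $x\in F$, then $u\ge0$. In particular $P_Fe\ge0$, where $P_F$ is the orthogonal projection on the functions supported in $F$.

*Step 1: the path of projections.* Let $v_t$ be the projection of $te$ on $K$. It is continuous in $t$, and $g'(t)=(te-v_t,e)$.

For $s<t$ put $y=(v_s-v_t)_+$. Both $v_s-y$ and $v_t+y$ belong to $K$, so

$$|y|^2\le(v_s-v_t,y)\le(s-t)(e,y)\le0 .$$

Thus $v_t$ is nondecreasing. It equals $\psi$ for $t$ near $-\infty$ and $\chi$ for $t$ near $+\infty$.

Each point $x$ is therefore *free*, meaning that $\psi(x)<v_t(x)<\chi(x)$, exactly during one bounded nonempty open interval of time. We call its endpoints the *entrance* and the *exit* of $x$. On the closure of this interval, $(te-v_t,1_x)=0$.

Number these $2m$ events so that their times satisfy $t_1\le\dots\le t_{2m}$, breaking ties arbitrarily. Let $x_k$ be the point concerned by event $k$. Starting from $E_0=\varnothing$, obtain $E_k$ from $E_{k-1}$ by adding or removing $x_k$. For $t_k<t<t_{k+1}$ the free set is $E_k$, and

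$$\dot v_t=P_{E_k}e,\qquad g''(t)=|e-P_{E_k}e|^2. \tag{4.1}$$

This also holds on the two unbounded intervals.

Put $F_k=E_{k-1}\cup E_k$. Let $h_k$ be the unit vector supported in $F_k$ such that $(h_k,1_x)=0$ for $x\in F_k\setminus\{x_k\}$ and $(h_k,1_{x_k})>0$. Then $h_k\ge0$, and hence $(h_k,1_x)\le0$ for $x\notin F_k$. Therefore

$$(w,h_k)\le0\qquad\text{whenever } w\ge0 \text{ and } w(x_k)=0. \tag{4.2}$$

Put $b_k=(e,h_k)\ge0$. The vector $t_ke-v_{t_k}$ is orthogonal to all functions supported in $F_k$, so

$$(v_{t_k},h_k)=t_kb_k. \tag{4.3}$$

Moreover $P_{E_k}e-P_{E_{k-1}}e=\pm b_kh_k$, with the plus sign at an entrance. By (4.1), $g''$ falls by $b_k^2$ at an entrance and rises by $b_k^2$ at an exit. Hence

$$g(t)=\frac12\sum_{\text{entrances}}b_k^2(t_k-t)_+^2+\frac12\sum_{\text{exits}}b_k^2(t-t_k)_+^2+Q(t), \tag{4.4}$$

where $Q(t)=\frac12c_2t^2+c_1t+c_0$. A nonnegative polynomial of degree at most two belongs to $\mathcal C(\mathbb R)$. It remains to prove that $Q\ge-7g(0)$.

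*Step 2: a Bessel inequality.* Let $k_0$ be the number of events with $t_k\le0$, and put $w=P_{E_{k_0}}e$. Let $I$ consist of the entrances with $k>k_0$ and the exits with $k\le k_0$. Evaluating (4.4) and its first two right derivatives at $0$ gives

$$c_2=|e-w|^2-\sum_Ib_k^2,\qquad c_1=-(v_0,e)+\sum_It_kb_k^2,\qquad c_0=g(0)-\frac12\sum_It_k^2b_k^2. \tag{4.5}$$

If $k$ is an entrance and $l<k$, or if $k$ is an exit and $l>k$, then $x_k\notin F_l$. In these cases (4.2) gives

$$(h_l,h_k)\le0. \tag{4.6}$$

If $l<k$ both belong to $I$, then either $k$ is an entrance or both are exits. So (4.6) holds for all distinct $l,k\in I$. By (4.2) we also have $(w,h_k)\le0$ for $k\in I$.

It follows that $|\sum_Ia_kh_k|^2\le\sum_Ia_k^2$ when all $a_k\ge0$. Taking $a_k=(u,h_k)_+$ and using the Schwarz inequality, we obtain

$$\sum_I(u,h_k)_+^2\le|u|^2\qquad\text{for every } u. \tag{4.7}$$

*Step 3: the polynomial $Q$.* Put $p=e-w-\sum_Ib_kh_k$. Since $(e-w,h_k)\ge b_k$ for $k\in I$,

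$$|p|^2\le|e-w|^2-2\sum_Ib_k^2+\sum_Ib_k^2=c_2. \tag{4.8}$$

For $k\in I$ we have

$$(p,h_k)=-(w,h_k)-\sum_{l\in I,\ l\ne k}b_l(h_l,h_k),$$

which is a sum of nonnegative terms.

Fix $k\in I$, and let $t$ lie strictly between $0$ and $t_k$, away from the event times. Then $\dot v_t\ge0$ and $\dot v_t(x_k)=0$. Furthermore,

$$\dot v_t=w+\sum_l\pm\, b_lh_l .$$

The sum is over the events passed in going from the position $k_0$ to the time $t$, and the sign is plus exactly when $l\in I$. All these $l$ satisfy (4.6). Using (4.2) and comparing with the formula for $(p,h_k)$, we find

$$0\le-(\dot v_t,h_k)\le(p,h_k).$$

Integrating from $0$ to $t_k$ and using (4.3) gives

$$(v_0,h_k)=t_k(b_k+\theta_k),\qquad 0\le\theta_k\le(p,h_k). \tag{4.9}$$

If $t_k=0$, this holds with $\theta_k=0$.

Apply (4.7) to $v_0$, to $-v_0$ and to $p$. With (4.8) and (4.9), this yields

$$\sum_It_k^2b_k^2\le2|v_0|^2,\qquad \sum_I\theta_k^2\le c_2 .$$

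Since $|v_0|^2=2g(0)$, the first inequality gives $c_0\ge-g(0)$. Since $(v_0,w)=0$, relations (4.5) and (4.9) give

$$c_1=-(v_0,p)-\sum_It_kb_k\theta_k,\qquad\text{so that}\qquad |c_1|\le(1+\sqrt2)\,|v_0|\sqrt{c_2}.$$

Therefore $\frac12c_2t^2+c_1t\ge-(1+\sqrt2)^2g(0)\ge-6g(0)$, and $Q\ge-7g(0)$. ∎

*Proof of Theorem C.* We make three approximations. By Lemma 1.2(b), it suffices each time that $g$ converge pointwise.

By (1.1), we may assume that the obstacles $\psi\le\chi$ belong to $X$. Then $K=\widetilde K\cap X$, where

$$\widetilde K=\{v\in L^2(\Omega):\psi\le v\le\chi\ \text{ a.e.}\}$$

is weakly compact in $L^2$.

Let $L$ be the self-adjoint realization of $A+\lambda$ in $L^2$. Put $L_\varepsilon=\varepsilon^{-1}(1-(1+\varepsilon L)^{-1})$ and $(u,v)_\varepsilon=\int vL_\varepsilon u\,dx$. This scalar product is equivalent to that of $L^2$. As $\varepsilon\downarrow0$, the quantity $(u,u)_\varepsilon$ increases to $\|u\|_\lambda^2$ on $X$, and to $+\infty$ outside $X$. By weak compactness, the corresponding distance from $te$ to $\widetilde K$ tends to $\sq{2g(t)}$.

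The resolvent preserves positivity. Hence $L_\varepsilon e=(1+\varepsilon L)^{-1}Le\ge0$, and $(1_E,1_F)_\varepsilon\le0$ for disjoint sets $E,F$.

Now fix $\varepsilon$, partition $\Omega$ by a grid, and consider the space of step functions on the cells. Replace $\psi,\chi$ by their cell averages, and $e$ by its orthogonal projection for $(\cdot,\cdot)_\varepsilon$. Lemma 4.1 applies to these data, which converge in $L^2$ as the mesh tends to zero.

The averages of any member of $\widetilde K$ satisfy the discrete constraints. Conversely, by truncation, every step function satisfying those constraints is at a uniformly small distance from $\widetilde K$. The distances therefore converge. ∎

## 5. Proof of Theorem B(a)

Throughout this section, obstacle sets $K_n$ $\gamma$-converge to a proper $\Phi$, and $D=\{\Phi<\infty\}$.

### 1. *Energy Measures*

Fix a free ultrafilter on the positive integers. For a sequence $z=(z_n)$ with $z_n\rightharpoonup0$, let $\nu(z)$ be the weak* limit along this ultrafilter of the measures $\frac12M\nabla z_n\cdot\nabla z_n\,dx$ on $\overline\Omega$.

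Let $z'$ be another such sequence, and let $\theta:\overline\Omega\to[0,1]$ be Lipschitz. Both sequences tend to $0$ in $L^2$, so convexity gives

$$\nu((1-\theta)z+\theta z')\le(1-\theta)\nu(z)+\theta\nu(z'). \tag{5.1}$$

Call $z$ a *corrector* of $u$ if $u+z_n\in K_n$ for large $n$. In that case $\nu(z)(\overline\Omega)\ge\Phi(u)$. For each $u\in D$, fix a corrector $z^u$ given by a recovery sequence, and put $\nu_u=\nu(z^u)$. Then $\nu_u(\overline\Omega)=\Phi(u)$.

**Lemma 5.1.** (a) *If $u,v\in D$ and $\theta$ is as above, then $w=(1-\theta)u+\theta v$ belongs to $D$, and $\nu_w\le(1-\theta)\nu_u+\theta\nu_v$.*

(b) *Suppose that $u_k\in D$, $u_k\to u$ in $X$, and $\nu_{u_k}\le\sigma_k$, where the finite measures $\sigma_k$ converge weakly\* to $\sigma$. Then $u\in D$ and $\nu_u\le\sigma$.*

*Proof.* If $z$ is a corrector of a function $w$, then $w\in D$, and $(1-\eta)z^w+\eta z$ is a corrector of $w$ for every Lipschitz $\eta$ with values in $[0,1]$. Comparing total masses in (5.1) gives $\int\eta\,d\nu_w\le\int\eta\,d\nu(z)$. Hence $\nu_w\le\nu(z)$. Taking $z=(1-\theta)z^u+\theta z^v$ proves (a).

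In (b), lower semicontinuity gives $u\in D$. Together with (a), it gives

$$\Phi(u)\le\liminf\Phi((1-\eta)u+\eta u_k)\le\int(1-\eta)\,d\nu_u+\int\eta\,d\sigma .$$

Thus $\int\eta\,d\nu_u\le\int\eta\,d\sigma$ for all such $\eta$. ∎

**Lemma 5.2.** *Let $u,v\in D$ be bounded functions. Then $\nu_v-\nu_u$ is diffuse in $\Omega$, and $\nu_u=\nu_v$ on $\{u=v\}$, in particular on $\partial\Omega$. If $w\in X$ lies pointwise between $u$ and $v$, then $w\in D$ and*

$$\nu_w\le\nu_u+\theta\,(\nu_v-\nu_u), \tag{5.2}$$

*where $\theta=(w-u)/(v-u)$ on $\{u\ne v\}$ and $\theta=0$ elsewhere.*

*Proof.* Let $N\subset\Omega$ be compact and of zero capacity. There are Lipschitz functions $0\le\theta_k\le1$, equal to $1$ on $N$, which tend to $0$ in $X$ and whose supports shrink to $N$. Then $u+\theta_k(v-u)\to u$ in $X$. Lemma 5.1 gives $\nu_u\le\nu_u+1_N(\nu_v-\nu_u)$. By symmetry and inner regularity, $\nu_v-\nu_u$ is diffuse.

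Any $\eta\in X$ with $0\le\eta\le1$ is the limit, in $X$ and q.e., of Lipschitz functions with compact support in $\Omega$ and values in $[0,1]$. Since $v-u$ is bounded, their products with $v-u$ also converge in $X$. By Lemma 5.1(b), part (a) of that lemma remains true with the coefficient $\eta$.

Take $\eta_\varepsilon=|w-u|/\max(|v-u|,\varepsilon)$ and $w_\varepsilon=u+\eta_\varepsilon(v-u)$. Then

$$w-w_\varepsilon=(w-u)\,(1-|v-u|/\varepsilon)_+ .$$

The gradient of this function is bounded by $|\nabla(w-u)|+|\nabla(v-u)|$, and vanishes a.e. outside $\{0<|v-u|<\varepsilon\}$. So $w_\varepsilon\to w$ in $X$, while $\eta_\varepsilon\to\theta$ pointwise. Lemma 5.1(b) proves (5.2).

With $w=v$, (5.2) gives $\nu_v\le\nu_u$ on $\{u=v\}$. Symmetry gives equality. ∎

The next lemma uses a truncation inequality of the kind studied in [2].

**Lemma 5.3.** *If $0,u\in D$ and $\tau_Nu=\operatorname{med}(-N,u,N)$, then $\Phi(\tau_Nu)\to\Phi(u)$ as $N\to\infty$.*

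*Proof.* Let $(u_n)$ and $(o_n)$ be recovery sequences for $u$ and $0$. The functions

$$o_n+\tau_N(u_n-o_n),\qquad u_n-\tau_N(u_n-o_n)$$

belong to $K_n$ and converge weakly to $\tau_Nu$ and $u-\tau_Nu$. At almost every point their gradients are those of $u_n$ and $o_n$, in some order. Since also $\|\tau_Nu\|^2+\|u-\tau_Nu\|^2=\|u\|^2$, we get

$$\Phi(\tau_Nu)+\Phi(u-\tau_Nu)\le\Phi(u)+\Phi(0).$$

Now apply lower semicontinuity to both terms on the left. ∎

### 2. *The Limit along a Positive Direction*

**Lemma 5.4.** *Let $\zeta\in X$ be nonnegative, and suppose that $t\zeta\in D$ for all $t$ in an open interval $J$ containing $0$.*

(a) *The function $t\mapsto\Phi(t\zeta)+7\Phi(0)$ belongs to $\mathcal C(J)$.*

(b) *If $\zeta$ has compact support in an open set $O\subset\Omega$, then $t\mapsto\Phi(t\zeta)-\Phi(0)+8\nu_0(O)$ belongs to $\mathcal C(J)$.*

*Proof.* (a) By property (c) of Section 1,

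$$\Phi_\lambda(u):=\min_v\Big[\frac12\|v-u\|_\lambda^2+\Phi(v)\Big]=\lim_n\ \frac12\min_{v\in K_n}\|v-u\|_\lambda^2 .$$

The second expression shows that $\sqrt{2\Phi_\lambda}$ is $1$-Lipschitz for $\|\cdot\|_\lambda$. The first, together with the weak lower semicontinuity of $\Phi$, shows that $\Phi_\lambda\uparrow\Phi$ as $\lambda\to\infty$.

Let $e_\lambda=\lambda(A+\lambda)^{-1}\zeta$. By Theorem C and Lemma 1.2(b),

$$t\mapsto\Phi_\lambda(te_\lambda)+7\Phi_\lambda(0)\quad\text{belongs to }\mathcal C(\mathbb R).$$

The difference $y_\lambda=\zeta-e_\lambda$ satisfies $\|y_\lambda\|_\lambda^2=\langle A\zeta,y_\lambda\rangle$. It is therefore bounded in $X$ and tends to $0$ in $L^2$. So $y_\lambda\rightharpoonup0$, and the same identity gives $\|y_\lambda\|_\lambda\to0$. It follows that $\Phi_\lambda(te_\lambda)\to\Phi(t\zeta)$ for $t\in J$, and Lemma 1.2(b) proves (a).

(b) Choose Lipschitz functions $\eta,\varphi$ with values in $[0,1]$ and compact support in $O$, such that $\eta=1$ on $\operatorname{supp}\zeta$ and $\varphi=1$ on $\operatorname{supp}\eta$. The obstacle sets

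$$K_n'=K_n-(1-\varphi)z_n^0$$

contain $\varphi z_n^0$, and have the same obstacles as $K_n$ on $\operatorname{supp}\eta$. Pass to a subsequence along which the energy measures of $z_n^0$ converge to $\nu_0$ and $K_n'$ $\gamma$-converges to some $\Phi'$. Then

$$\Phi'(0)\le\int\varphi^2\,d\nu_0\le\nu_0(O).$$

Let $u,u'\in\{0,t\zeta\}$, with $\Phi'(u')<\infty$. Take recovery sequences $v_n\in K_n$ for $u$ and $v_n'\in K_n'$ for $u'$. Then

$$\eta v_n+(1-\eta)v_n'\in K_n',\qquad \eta v_n'+(1-\eta)v_n\in K_n,$$

and these functions converge weakly to $u$ and $u'$, respectively. The computation behind (5.1) gives

$$\Phi'(u)+\Phi(u')\le\Phi(u)+\Phi'(u').$$

Use this first with $(u,u')=(t\zeta,0)$ and then with $(0,t\zeta)$. We obtain $\Phi'(t\zeta)-\Phi'(0)=\Phi(t\zeta)-\Phi(0)$.

By (a) applied to $\Phi'$, the function $\Phi(t\zeta)-\Phi(0)+8\Phi'(0)$ belongs to $\mathcal C(J)$. Adding a nonnegative constant proves (b). ∎

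### 3. *Construction of the Measures*

*Step 1: normalization.* Let $(w_i)$ be dense in $D$. Choose $a_i>0$ with $\sum a_i=1$ and $\sum a_i(\|w_i\|+\Phi(w_i))<\infty$. Then $\sum a_iw_i\in D$. After a translation of the $K_n$, we may assume that this point is $0$.

By Lemma 5.3 and separability, there are bounded functions $v_i\in D$ such that the points $(v_i,\Phi(v_i))$ are dense in the graph of $\Phi|_D$. From now on we write

$$\psi_i=\min(0,v_1,\dots,v_i),\quad \chi_i=\max(0,v_1,\dots,v_i),\quad \psi=\inf_i\psi_i,\quad \chi=\sup_i\chi_i,$$

$$D_0=\{u\in X:\ \psi_i\le u\le\chi_i\ \text{ for some } i\}.$$

Lemma 5.2 gives $D_0\subset D$.

By density, $\psi=\inf w_i$ and $\chi=\sup w_i$ q.e. Since $\sum a_iw_i=0$, at quasi every point we have either $\psi=\chi=0$ or $\psi<0<\chi$. Let $G$ be the set where the second alternative holds, with a Borel set of zero capacity removed so that $\nu_0|_G$ is diffuse.

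Let $\mu$ be the restriction to $G$ of a convergent series $\sum a_i'(\nu_{\psi_i}+\nu_{\chi_i})$ with $a_i'>0$. By Lemma 5.2, $\mu$ is diffuse. The same lemma shows that, for $u\in D_0$, we have $\nu_u=\nu_0$ outside $G$, while $\nu_u|_G$ has a density $\rho_u$ with respect to $\mu$. Thus

$$\Phi(u)=\int\rho_u\,d\mu+\nu_0(\overline\Omega\setminus G). \tag{5.3}$$

We have $0\le\rho_u\le\rho_{\psi_i}+\rho_{\chi_i}$ if $\psi_i\le u\le\chi_i$, and $\rho_u=\rho_v$ $\mu$-a.e. on $\{u=v\}$.

*Step 2: the integrand.* For rational $t$ put $u_{t,i}=\operatorname{med}(\psi_i,t,\chi_i)\in D_0$, and define

$$j(x,t)=\rho_{u_{t,i}}(x)\qquad\text{when }\psi_i(x)\le t\le\chi_i(x).$$

Outside one $\mu$-null set, this does not depend on $i$.

Fix $i$ and rationals $\alpha<0<\beta$, and put $J=(\alpha,\beta)$. Let $F$ be a compact subset of

$$G'=G\cap\{\psi_i\le\alpha,\ \chi_i\ge\beta\}.$$

Take an open neighbourhood $O\subset\Omega$ of $F$, and $\eta\in C_0^\infty(O)$ with $0\le\eta\le1$ and $\eta=1$ on $F$. The function

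$$\zeta=\min(\eta,\ \psi_i/\alpha,\ \chi_i/\beta)$$

is nonnegative, equals $1$ on $F$, and satisfies $\psi_i\le t\zeta\le\chi_i$ for $t\in J$. By (5.3), for rational $t\in J$,

$$\Big|\Phi(t\zeta)-\Phi(0)-\int_F\big(j(x,t)-j(x,0)\big)\,d\mu\Big|\le(\nu_{\psi_i}+\nu_{\chi_i})(O\setminus F).$$

Let $O$ decrease to $F$, and note that $\nu_0(F)=\int_Fj(x,0)\,d\mu$. Lemmas 5.4(b) and 1.2(b) show that

$$t\mapsto\int_F\big(j(x,t)+7j(x,0)\big)\,d\mu$$

is the restriction to $\mathbb Q\cap J$ of a member of $\mathcal C(J)$.

Such restrictions form a closed convex cone in the product space $\mathbb R^{\mathbb Q\cap J}$. This cone is defined by countably many linear inequalities, each involving finitely many coordinates. Since $F$ is arbitrary, $j(x,\cdot)+7j(x,0)$ satisfies all of them for $\mu$-a.e. $x\in G'$.

Now vary $i,\alpha,\beta$ and apply Lemma 1.2(b) again. For $\mu$-a.e. $x$, the function $j(x,\cdot)$ extends continuously to $J_x=(\psi(x),\chi(x))$, and

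$$j(x,\cdot)+7j(x,0)\in\mathcal C(J_x).$$

The decomposition in Lemma 1.2(a) can be chosen measurably. To see this, record $\phi^\pm$ by their values at rational points. The inequalities (1.3) at rational arguments, and the condition on the sum, are countably many Borel conditions on $(x,\phi^-,\phi^+)$. Functions satisfying them extend by convexity to real arguments. The Jankov–von Neumann theorem [16, Theorem 18.1] states that a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. We take such a selection, and make it Borel by discarding a $\mu$-null set.

Taking third derivatives, we obtain measurable families of measures $m_x^\pm$ with

$$j(x,t)=c(x)+\frac12\int(s-t)_+^2\,dm_x^-(s)+\frac12\int(t-s)_+^2\,dm_x^+(s),\qquad t\in J_x. \tag{5.4}$$

Here $-7j(x,0)\le c(x)\le j(x,0)$, so $c\in L^1(\mu)$. The measure $m_x^-$ is carried by $(\psi(x),\infty)$ and is finite on $[r,\infty)$ for each $r>\psi(x)$. The symmetric statement holds for $m_x^+$. The measures $\mu(dx)\,m_x^\pm(ds)$ are therefore $\sigma$-finite, and they define a relaxed obstacle $\Psi_1$ with $\Psi_1(0)<\infty$.

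*Step 3: identification on $D_0$.* Given three functions $u_1,u_2,u_3\in D_0$, apply Lemma 5.2 to their median, which lies between $u_1$ and $u_3$. We find that, $\mu$-a.e. where $u_1\le u_2\le u_3$, the point $(u_2,\rho_{u_2})$ lies on or below the chord joining $(u_1,\rho_{u_1})$ and $(u_3,\rho_{u_3})$.

Let $u\in D_0$, $0<r<1$, and $w=ru$. Then $w(x)\in J_x$ for $\mu$-a.e. $x$. Apply the chord property to $w$ and the countable family $(u_{t,i})$.

Two rationals approaching $w(x)$ from opposite sides give $\rho_w(x)\le j(x,w(x))$. Rationals with $w(x)<t<t'$, where $t'$ is fixed and $t\downarrow w(x)$, give the reverse inequality.

By (5.3) and (5.4), $\Phi(ru)=\Psi_1(ru)+c$ for a constant $c$ independent of $u$ and $r$. Both functionals are convex, lower semicontinuous and finite at $0$. Letting $r\uparrow1$ therefore gives

$$\Phi=\Psi_1+c\quad\text{on } D_0 .$$

*Step 4: identification on $X$.* Let $C$ be the closure of $D_0$. It contains $D$. The choice of the $v_i$ and the lower semicontinuity of $\Psi_1$ give $\Phi\ge\Psi_1+c$.

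Conversely, let $u\in C$ with $\Psi_1(u)<\infty$. Take $u_k\in D_0$ converging to $u$ in $X$ and q.e. Replacing $u_k$ by $\operatorname{med}(0,u_k,u)$, we may assume that it lies between $0$ and $u$. The integrands of $\Psi_1(u_k)$ are then dominated by the sums of those for $0$ and $u$. So $\Psi_1(u_k)\to\Psi_1(u)$, and $\Phi(u)\le\Psi_1(u)+c$. Thus

$$\Phi=\Psi_1+\delta_C+c .$$

It remains to write $\delta_C$ in the form (3). Let $C^-$ be the closure of $\bigcup_i\{v\in X:v\ge\psi_i\}$. This convex set is a countable intersection of half-spaces $\{\langle\sigma_k,v\rangle\ge r_k\}$. Each $\sigma_k$ is positive, because $C^-$ is stable under addition of nonnegative functions.

If $u\in C^-$, then $u\ge\psi$ q.e. Conversely, if $u\ge\psi$ holds $\sigma_k$-a.e. for every $k$, then

$$\int u\,d\sigma_k=\lim_i\int\max(u,\psi_i)\,d\sigma_k\ge r_k,$$

so $u\in C^-$.

Let $\sigma$ be the sum of the $\sigma_k$, each repeated countably many times. Transport $\sigma|_{\{\psi>-\infty\}}$ by $x\mapsto(x,\psi(x))$. With the resulting measure as $\mu^-$, the first integral in (3) is $\delta_{C^-}$. In the same way, the indicator function of the closure $C^+$ of $\bigcup_i\{v\le\chi_i\}$ has the form of the second integral.

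Finally, $C=C^-\cap C^+$. Indeed, if $y_k\to u$ and $y_k'\to u$, with $y_k\ge\psi_{i_k}$ and $y_k'\le\chi_{i_k}$, then $(y_k')_+-(y_k)_-$ belongs to $D_0$ and tends to $u$. Therefore

$$\Psi=\Psi_1+\delta_{C^-}+\delta_{C^+}$$

is a relaxed obstacle, and $\Phi=\Psi+c$.

*Step 5: one-sided sets.* In this case a corrector of $0$ is a corrector of every $w\ge0$, so $\Phi(w)\le\Phi(0)$. Choose a continuous $w\in X$ that is positive throughout $\Omega$, and let $k\to\infty$ in $\Psi(kw)$. The second integral in (3) stays bounded, so $\mu^+=0$ by monotone convergence. The first tends to $0$ by dominated convergence. Since $\Phi\ge0$, we get $c\ge0$. ∎

## 6. Proofs of Theorems B(b) and A

Let $\mathcal G$ be the set of $\gamma$-limits of obstacle sets. It is closed, since $\gamma$-convergence is metrizable. We prove that it contains successively larger classes of functionals. If only lower terms are present, each construction uses only lower obstacles, so the one-sided assertion is proved at the same time.

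For finitely many levels $s_i\in\mathbb R$ and signs $\epsilon_i=\pm1$, put

$$q_i(t)=(\epsilon_i(t-s_i))_+ .$$

*Proof of Theorem B(b). Step 1: disjoint cubes.* Let $Q_i\subset\Omega$ be disjoint closed cubes, and let $a_i>0$. We show that

$$\Psi(v)=\frac12\sum_ia_i\int_{Q_i}q_i(v)^2\,dx$$

belongs to $\mathcal G$.

Apply (D) with $w=\sum a_i1_{Q_i}$. The minimum of $\frac12\|v\|^2-\langle f,v\rangle$ on $H^1_0(\Omega_n)$ is $-\frac12\langle f,u_n\rangle$, so (D) gives its limit for every $f$. A lower semicontinuous convex function is determined by its conjugate. By (a) and (c) of Section 1, the spaces $H^1_0(\Omega_n)$ therefore $\gamma$-converge to $\frac12\int wv^2\,dx$.

Choose open neighbourhoods $O_i$ of the $Q_i$ with disjoint compact closures in $\Omega$, and put

$$K_n=\{v\in X:\ q_i(v)=0\ \text{ q.e. on } O_i\setminus\Omega_n\ \text{ for every } i\}.$$

These are obstacle sets.

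Let $v_n\in K_n$ and $v_n\rightharpoonup v$. Take $\eta_i\in C_0^\infty(O_i)$ with $0\le\eta_i\le1$ and $\eta_i=1$ on $Q_i$. Then $y_n=\sum\eta_iq_i(v_n)$ belongs to $H^1_0(\Omega_n)$ and converges weakly to $y=\sum\eta_iq_i(v)$.

The energy density of $v_n$ is the sum of those of $(v_n-s_i)_+$ and $(v_n-s_i)_-$, and likewise for $v$. Expanding the squares gives

$$\sum_\pm\big\|\eta_i\big((v_n-s_i)_\pm-(v-s_i)_\pm\big)\big\|^2=\|\eta_i(v_n-v)\|^2+o(1).$$

Consequently

$$\liminf\tfrac12\|v_n-v\|^2\ge\liminf\tfrac12\|y_n-y\|^2\ge\frac12\int wy^2\,dx=\Psi(v).$$

The same argument applies along subsequences, which proves (i) of Definition 1.1.

For (ii), choose $\varphi_i\in C_0^\infty(\Omega)$ with disjoint supports and $\varphi_i=1$ on $O_i$. Given $v$, put $y=\sum\epsilon_i\varphi_iq_i(v)$, and take a recovery sequence $y_n\in H^1_0(\Omega_n)$ for $y$. Then $v_n=v-y+y_n$ belongs to $K_n$, converges weakly to $v$, and satisfies $\frac12\|v_n-v\|^2\to\Psi(v)$.

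*Step 2: finitely many levels.* Let

$$\Psi(v)=\frac12\sum_i\int q_i(v)^2\,d\sigma_i,$$

where the $\sigma_i\in X^*$ are positive measures with compact support in $\Omega$.

Mollification approximates each $\sigma_i$ in $X^*$ by continuous densities. To approximate these, take a fine grid and assign to each index $i$ its own closed subcube in the interior of every cell. The subcubes are disjoint, and their size is a fixed fraction of that of the cell. Spread the mass that the $i$th density gives to the cell uniformly over its subcube. The resulting densities converge weakly in $L^2$, hence strongly in $X^*$.

We obtain measures $\sigma_i^k\to\sigma_i$ in $X^*$, supported in a fixed compact subset of $\Omega$, whose functionals $\Psi_k$ are of the type in Step 1.

If $h$ is bounded and Lipschitz and $v_k\rightharpoonup v$, then $\eta h(v_k)\rightharpoonup\eta h(v)$ in $X$ for every $\eta\in C_0^\infty(\Omega)$. Hence

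$$\int h(v_k)\,d\sigma_i^k\to\int h(v)\,d\sigma_i .$$

Taking $h=\min(q_i^2,N)$ and letting $N\to\infty$ proves condition (i) for the convergence of $\Psi_k$ to $\Psi$.

For bounded $v$, the constant sequence is a recovery sequence. If $\Psi(v)<\infty$, then $\tau_Nv\to v$ in $X$, and $\Psi(\tau_Nv)\to\Psi(v)$ by dominated convergence. A diagonal argument gives (ii). Thus $\Psi\in\mathcal G$.

*Step 3: the general case.* Let $\Psi$ be any relaxed obstacle. By Subsection 2 of Section 0, each of $\mu^\pm$ is a countable sum of finite measures that have compact support in $\Omega\times\mathbb R$ and whose projections on $\Omega$ belong to $X^*$.

Keep the first $k$ terms of each sum. Round $s$ to a multiple of $2^{-k}$, downwards in $\mu^-$ and upwards in $\mu^+$. The resulting functional is of the type in Step 2, because a positive measure dominated by a measure in $X^*$ is itself in $X^*$. These functionals increase to $\Psi$. By (b) of Section 1, $\Psi\in\mathcal G$.

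Finally, for $c\ge0$, the relaxed obstacles

$$\Psi(v)+\frac{c}{k^2|\Omega|}\int_\Omega(k-v)_+^2\,dx$$

$\gamma$-converge to $\Psi+c$, since the added term tends to $c$ uniformly on bounded subsets of $X$. ∎

*Proof of Theorem A.* For (a), compactness gives a subsequence that $\gamma$-converges. Its limit is proper, because the $K_n$ contain a bounded sequence. Theorem B(a) and Lemma 1.1 give (2.1), since an additive constant does not affect (2).

For (b), Theorem B(b), Remark 1.1 and a diagonal argument give sets with smooth obstacles that $\gamma$-converge to $\Psi$, and these are one-sided if $\Psi$ is. Lemma 1.1 completes the proof. ∎
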